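\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\RR{\mathbb R}

\title{A forbidden configuration characterizing hereditary Nash-solvability
of chess-like games in pure stationary strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite $n$-person positional game with perfect information and no chance
moves has a Nash equilibrium in pure stationary strategies if its digraph is
acyclic, but may have none otherwise. We find the weakest condition on the
digraph of non-terminal positions that guarantees an equilibrium and is
inherited by subgraphs. A \emph{fork} is a directed cycle entered at two
different positions by two paths, which start together at the initial position
and then separate into two disjoint arms. We prove the following.
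\begin{itemize}
\item[(i)] All games on a rooted digraph and on its subgraphs, with arbitrary
players, terminal moves, and payoffs, have an equilibrium if and only if no
fork has an arm of length greater than one. This can be checked in polynomial
time.
\item[(ii)] A game has an equilibrium unless some player controls two positions
on the arms and the cycle of one fork, at least one of them on the cycle.
\item[(iii)] If the moves, the terminals, and the owners of the positions are
fixed, then deciding whether an equilibrium exists for all payoffs is
$\Pi_2^p$-complete, already for three players and one directed cycle.
\end{itemize}
Statements (i) and (ii) hold also for multistage games, in which the payoff of
an infinite play depends on the strong component where it cycles. In particular,
play-once multistage games have equilibria, which answers a question of Boros,
Gurvich, and Makino.
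\end{abstract}

\section{Introduction}
\label{s-intro}

Gurvich and Oudalov \cite{GO14} constructed a four-person chess-like game that
has a single directed cycle and no Nash equilibrium in pure stationary
strategies. A three-person example followed in \cite{BGMOV18}. Thus, acyclicity
cannot simply be dropped from the existence theorem of Kuhn \cite{Kuh53} and
Gale \cite{Gal53}. In this paper we determine how far it can be relaxed, among
the conditions on the digraph of non-terminal positions that are inherited by
subgraphs. There is just one obstruction: every game without an equilibrium,
with any number of players, contains a subdivision of the four-position digraph
underlying the example of \cite{BGMOV18}. We begin with the definitions;
earlier work is discussed in Section~\ref{s-related}.

Let $G=(V,E)$ be a finite directed graph (digraph), possibly with loops. Its
vertices are \emph{positions} and its edges are \emph{moves}. All paths and
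directed cycles (\emph{dicycles}) are simple. The positions without moves form
the set $V_T$ of \emph{terminals}. A partition
$D: V=V_1\cup\ldots\cup V_n\cup V_T$ gives every other position to one of the
players $I=\{1,\ldots,n\}$, and $v_0\notin V_T$ is the initial position. The
triplet $(G,D,v_0)$ is a \emph{positional game form}.

A (pure stationary) \emph{strategy} of player $i$ selects one move in each
position of $V_i$, and a \emph{situation} consists of a strategy for every
player. Following the selected moves from $v_0$ we obtain the \emph{play}. It
ends in a terminal or runs around a dicycle forever. A \emph{game} is obtained
by assigning a payoff vector in $\RR^I$ to each terminal and each dicycle. The
game is \emph{chess-like} if all dicycles have the same vector, so that they
form one outcome $c$. It is \emph{multistage} \cite{Gur18} if any two dicycles
in the same strong component of $G$ have the same vector. Every chess-like game
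is multistage, and all games below are multistage.

The players maximize, and ties are allowed. A situation is a \emph{Nash
equilibrium} (NE) if no player can increase his payoff by changing only his own
strategy. A game without NE is \emph{NE-free}. A positional game form is
\emph{Nash-solvable} if all chess-like games on it have a NE.

A \emph{board} is a finite digraph $B$ with a root $v_0$. A game is \emph{played
on} $B$ if it starts at $v_0$ and its non-terminal positions, with the moves
between them, form a subgraph of $B$. In other words, one may delete positions
and moves of $B$, add moves to terminals anywhere, and choose the owners and the
payoffs freely. We call $B$ \emph{hereditarily Nash-solvable} if every
chess-like game played on it has a NE.

\begin{remark}
Without the deletion of moves no description by forbidden subgraphs is
possible. Indeed, chess-like games on symmetric digraphs, in particular on
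complete ones, always have a NE \cite{BFGV24}.
\end{remark}

\section{The main results}
\label{s-main}

A \emph{fork} consists of a dicycle $C$, a path from $v_0$ to a position $q$
(the \emph{stem}; $q=v_0$ is allowed), and two paths from $q$ to $C$ (the
\emph{arms}). The stem is disjoint from $C$, each arm meets $C$ only in its last
position, and any two of the three paths have only $q$ in common. In particular,
the arms end in different positions. We call $q$ the \emph{branching position};
it belongs to both arms. A fork is \emph{long} if at least one arm has an inner
position.

\begin{theorem}
\label{t-board}
The following properties of a board $B$ are equivalent:
\begin{itemize}
\item[(i)] every multistage game played on $B$ has a NE;
\item[(ii)] $B$ is hereditarily Nash-solvable;
\item[(iii)] every three-person chess-like game played on $B$ that has three
terminals and a unique dicycle has a NE;
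\item[(iv)] $B$ contains no long fork.
\end{itemize}
These properties can be tested in polynomial time.
\end{theorem}

The second theorem takes the owners into account. A fork in a game is
\emph{repetitive} if some player controls a position of its dicycle and one more
position of its dicycle or arms.

\begin{theorem}
\label{t-rep}
Every multistage game without repetitive forks has a NE.
\end{theorem}

A game is \emph{play-once} if each player controls a single position. Boros,
Gurvich, and Makino proved that play-once chess-like games have a NE and asked
whether this extends to multistage games \cite[Theorem 2 and Section 6]{BGM25}.
Theorem~\ref{t-rep} gives the answer.

\begin{corollary}
Every play-once multistage game has a NE.
\end{corollary}

Every two-person positional game form is Nash-solvable \cite{BG03}. For three
players, in contrast with Theorem~\ref{t-board}, individual game forms admit no
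criterion that can be tested in polynomial time, unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}
\label{t-hard}
Deciding whether a positional game form is Nash-solvable is $\Pi_2^p$-complete,
even for forms with three players and a unique dicycle.
\end{theorem}

\begin{figure}[ht]
\begin{center}
\begin{tikzpicture}[>=stealth,thick,
  pos0/.style={draw,rectangle,minimum size=8mm},
  pos1/.style={draw,circle,minimum size=8mm,inner sep=1pt}]
\node[pos0] (v1) at (0,0) {$v_1$};
\node[pos1] (v2) at (2,1) {$v_2$};
\node[pos1] (w2) at (4.2,1) {$w_2$};
\node[pos1] (v3) at (4.2,-1) {$v_3$};
\node (a1) at (2,2.3) {$a_1$};
\node (a2) at (5.8,1) {$a_2$};
\node (a3) at (5.8,-1) {$a_3$};
\draw[->] (v1) to (v2);
\draw[->] (v1) to (v3);
\draw[->] (v2) to (w2);
\draw[->] (w2) to[bend left] (v3);
\draw[->] (v3) to[bend left] (w2);
\draw[->,dashed] (v2) to (a1);
\draw[->,dashed] (w2) to (a2);
\draw[->,dashed] (v3) to (a3);
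\end{tikzpicture}
\end{center}
\caption{The solid edges form the smallest long fork. Together with the dashed
moves they give the NE-free game $F$ of \cite{BGMOV18}. It starts at $v_1$, and
the subscript of a non-terminal position is its owner. The preferences are
$o_1: a_2>c>a_1>a_3$; \ $o_2: a_3>a_1>a_2>c$; \ $o_3: a_1>c>a_3>a_2$.}
\label{f-fork}
\end{figure}

In Theorem~\ref{t-board} the implications (i) $\Rightarrow$ (ii) $\Rightarrow$
(iii) are trivial, and (iii) $\Rightarrow$ (iv) follows from the game $F$ of
Figure~\ref{f-fork}. For completeness, let us check that $F$ is NE-free. Say
that a position \emph{exits} if its dashed move is selected.
\begin{itemize}
\item The outcome is $c$. Then player 2 improves by exiting at $w_2$.
\item The outcome is $a_2$. Then the play visits $v_2$ or $v_3$, and the owner
of this position improves by exiting there.
\item The outcome is $a_3$. If $w_2$ does not exit, player 3 can get $c$.
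Otherwise the play is $v_1,v_3,a_3$, and player 1 gets $a_1$ or $a_2$ by moving
to $v_2$.
\item The outcome is $a_1$. If $v_3$ exits, player 2 can get $a_3$. Otherwise
player 1 gets $a_2$ or $c$ by moving to $v_3$.
\end{itemize}
Now let $B$ contain a long fork. Delete everything else. Let $v_1$ be the
branching position, $v_2$ an inner position of an arm, $w_2$ the end of this
arm, and $v_3$ the end of the other one. Choose their owners, the terminal
moves, and the preferences as in $F$. All remaining non-terminal positions have
a single move, so the resulting game has the same normal form as $F$. Hence
(iii) fails.

The substance of Theorem~\ref{t-board} is the implication (iv) $\Rightarrow$
(i), which is proved in Section~\ref{s-rings}.

\begin{remark}
For suitable payoffs, $F$ has no NE in independently mixed stationary
strategies either, under both the Markovian and the a priori evaluations
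\cite[Theorems 1 and 2]{BGMOV18}. On the other hand, a pure NE of a chess-like
game remains a NE in these extensions, since every outcome that a randomized
deviation yields with positive probability results from a pure deviation too.
Thus, such randomization does not enlarge the class of hereditarily
Nash-solvable boards.
\end{remark}

\section{Blocks and local games}
\label{s-blocks}

Delete all positions that cannot be reached from $v_0$. A play that uses a move
into $v_0$ closes a dicycle through $v_0$, and all such dicycles have the same
payoff. So we can redirect these moves to a new terminal with that payoff. Both
operations preserve the plays' payoffs and the forks. Hence, in
Sections~\ref{s-blocks}--\ref{s-rep} we assume that \emph{all positions are
reachable and no move enters $v_0$}.

A position $x$ \emph{dominates} $v$ if every path from $v_0$ to $v$ contains
$x$. A \emph{head} is a non-terminal position $x\ne v_0$ dominated only by $v_0$
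and $x$. Its \emph{block} is the set of all non-terminal positions that it
dominates. The following facts are standard.
\begin{itemize}
\item[(B1)] The blocks partition the non-terminal positions other than $v_0$.
\item[(B2)] Every move that enters a block from outside ends in its head.
\item[(B3)] Every position of a block is reachable from its head within the
block.
\item[(B4)] For distinct blocks $X,Y$, some path from $v_0$ to the head of $Y$
avoids $X$.
\end{itemize}
Indeed, (B1) holds because the dominators of a position are linearly ordered by
domination. If $v$ can be reached avoiding a head $x$, then so can every
successor of $v$ other than $x$. This gives (B2), and (B3) and (B4) follow.

Let $Q$ be the digraph whose vertices are the blocks, with an \emph{arc}
$X\to Y$ whenever $X\ne Y$ and some move leads from $X$ to $Y$. A block is a
\emph{gate} if there is a move from $v_0$ to its head. By (B2), a dicycle of $G$
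that meets at least two blocks contains their heads, and these blocks form a
dicycle of $Q$. By (B3), every path or dicycle of $Q$ can be lifted to $G$. In
particular, the heads of the blocks of a strong component $K$ of $Q$ lie in one
strong component of $G$. Therefore all dicycles that meet at least two blocks of
$K$ have the same payoff vector; we denote it by $u_K$.

\begin{lemma}
\label{l-menger}
Let $C$ be a dicycle that meets at least two blocks.
\begin{itemize}
\item[(a)] There is a fork with dicycle $C$ and branching position $v_0$.
\item[(b)] Let $L$ be a path from $v_0$ that meets $C$ exactly in its last
position. Then every inner position of $L$ is an inner position of an arm of
some fork with dicycle $C$.
\end{itemize}
\end{lemma}

\begin{proof}
For each position $v\ne v_0$, the dicycle $C$ contains the head of a block not
containing $v$. By (B4), some path from $v_0$ to $C$ avoids $v$. Since
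$v_0\notin C$, statement (a) follows from the fan version of Menger's theorem.

For (b), let $w$ be an inner position of $L$, let $S$ be the part of $L$ from
$v_0$ to $w$, and let $L'$ be the part from $w$ to $C$. An $S$--$C$ path is a
path that meets $S$ only in its first and $C$ only in its last position. No
single position meets all $S$--$C$ paths: $v_0$ misses $L'$, and the other
positions were treated above. By Menger's theorem there are two disjoint
$S$--$C$ paths. They can be obtained from $L'$ by one augmentation, which keeps
$w$ among the starting positions; see \cite{Per68}. Thus one of them starts at
$w$ and the other at an earlier position $q$ of $S$. Together with $S$ and $C$
they form a fork with branching position $q$, in which $w$ is an inner position
of an arm.
\end{proof}

A \emph{plan} $\pi$ for a block $X$ selects a move in each position of $X$.
Follow these moves from the head of $X$. If we come to the head of another block
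$Y$, we say that $\pi$ \emph{passes} to $Y$. Otherwise we come to a terminal or
to a dicycle inside $X$, and $\pi$ \emph{stops} with the corresponding payoff
vector.

Consider all plans that agree with $\pi$ outside $V_i$, including $\pi$ itself.
Let $m_i(\pi)$ be the largest payoff of player $i$ over those of them that stop,
or $-\infty$ if none stops. Put $m(\pi)=(m_i(\pi): i\in I)$. A block $Y$ is
\emph{accessible} to $i$ under $\pi$ if one of these plans passes to $Y$.
Inequalities between vectors are componentwise.

Assign a vector $z(Y)\in\RR^I$ to every successor $Y$ of $X$ in $Q$. The
\emph{local game} $\Gamma_X(z)$ is played in $X$ starting from its head, and the
head of each $Y$ is treated as a terminal with payoff $z(Y)$. A plan $\pi$ whose
payoff in $\Gamma_X(z)$ is $y$ is a NE of this game if and only if
\begin{equation}
\label{e-ne}
m(\pi)\le y,\quad\text{and}\quad z_i(Y)\le y_i
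\ \text{ whenever $Y$ is accessible to $i$ under $\pi$.}
\end{equation}

\medskip
\noindent{\bf The induction.}
We prove Theorem~\ref{t-rep} and the implication (iv) $\Rightarrow$ (i) of
Theorem~\ref{t-board} by induction on the number of non-terminal positions. Let
$\Gamma$ be a game without repetitive forks or, respectively, without long
forks. This property is inherited by subgraphs. It is also inherited by the
local games, since a fork of a local game becomes a fork of $\Gamma$ when its
stem is extended back to $v_0$. All these games are again multistage. So we may
assume that
\begin{itemize}
\item[(A1)] every local game $\Gamma_X(z)$ has a NE.
\end{itemize}
If there are no blocks, the owner of $v_0$ just chooses his best terminal.
Suppose that no arc leaves a block $X$. Take a NE $\pi$ of its local game and
replace $X$ by a terminal with the payoff of $\pi$. The smaller game has a NE,
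and together with $\pi$ it forms a NE of $\Gamma$. So we may also assume that
\begin{itemize}
\item[(A2)] $Q$ is not empty and every block has an outgoing arc.
\end{itemize}

\section{Boards without long forks}
\label{s-rings}

A dicycle $R$ of $Q$ is a \emph{ring} if all its blocks are gates and every arc
of $Q$ that enters one of these blocks is an arc of $R$. The next lemma concerns
digraphs only and does not use (A1) or (A2).

\begin{lemma}
\label{l-structure}
There is no long fork if and only if every dicycle of $Q$ is a ring and no
block, rooted at its head, contains a long fork.
\end{lemma}

\begin{proof}
Suppose that there is no long fork. We have seen that then no block has one.
Furthermore,
\begin{equation}
\label{e-gate}
\text{a dicycle of $Q$ contains every gate from which it is reachable.}
\end{equation}
Otherwise, lift the dicycle to $G$. The head of the missing gate is an inner
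position of a path from $v_0$ to the lifted dicycle, and
Lemma~\ref{l-menger}(b) gives a long fork.

Let $R$ be a dicycle of $Q$, and let $U$ be the set of blocks from which $R$ is
reachable. By \eqref{e-gate}, all gates of $U$ lie on $R$, and by (B4) there are
at least two of them. For such a gate $X$, let $X^+$ be the next gate along $R$.

We claim that a walk of positive length in $U$ that goes from a gate $X$ to a
gate $Y$, with no gate in between, has $Y=X^+$. If not, append the segment of
$R$ from $Y$ to $X$, which is trivial when $Y=X$. We obtain a closed walk that
avoids $X^+$. It contains a dicycle, which is reachable from $X^+$ but does not
contain it. This contradicts \eqref{e-gate}.

Suppose that some $W\in U$ is not a gate. Let $X$ be the last gate on a path
from a gate to $W$. By (B4), there is such a path avoiding $X$; let $X'$ be its
last gate. Let $Y$ be the first gate on a path from $W$ to $X$. The claim gives
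$X^+=Y=(X')^+$, which is impossible as $X\ne X'$. Hence $U$ consists of the
blocks of $R$, and all of them are gates. By the claim, each arc within $U$ is
an arc of $R$. So $R$ is a ring.

Conversely, assume both conditions and take a fork with dicycle $C$. The stem
and the arms form two paths from $v_0$ to $C$. If $C$ lies in one block, both
paths contain its head, which is therefore on the stem. By (B2), they stay in
the block from there on. Thus the arms belong to a fork of the block, and they
are single moves. Otherwise, $C$ contains the heads of the blocks of a ring $R$
and lies in these blocks. Each of the two paths first enters a block of $R$ in a
head, and so it ends there. As $R$ is a ring, the preceding position is $v_0$.
Again, the arms are single moves.
\end{proof}

The blocks, the digraph $Q$, and its strong components can be found in
polynomial time. All dicycles of $Q$ are rings exactly when each block in a
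non-trivial strong component is a gate and has in-degree one in $Q$. The
recursion into the blocks uses each position as a root once. Thus,
Lemma~\ref{l-structure} gives the polynomial test claimed in
Theorem~\ref{t-board}.

The next lemma is the key step. Note that any player, including the one who
chooses the gate, may control positions in all blocks of the ring.

\begin{lemma}
\label{l-ring}
Assume {\rm (A1)}, and let $R$ be a ring that no arc of $Q$ leaves. Then the
game in which only the moves into $R$ are allowed at $v_0$ has a NE.
\end{lemma}

\begin{proof}
Let player 1 control $v_0$. Subtracting $u_R$ from all payoffs, we may assume
that $u_R=0$. Each block $X$ of $R$ has a unique successor, so a local game
$\Gamma_X(z)$ is given by one vector $z$. For a plan $\pi$, let $N(\pi)$ be the
set of players to whom the successor is accessible.

We will use the following test. Fix a plan $\pi_W$ for each block $W$ of $R$,
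and let $v_0$ move to a block whose plan $\pi$ stops with payoff $y\ge m(\pi)$.
This situation is a NE provided that
\begin{itemize}
\item[(T1)] $m_i(\pi_W)\le y_i$ for all $W$ and all $i\in N(\pi)\cup\{1\}$;
\item[(T2)] $y_i\ge 0$ for all $i\in\bigcap_W N(\pi_W)$.
\end{itemize}
Indeed, a player outside $N(\pi)\cup\{1\}$ can only make the play stop in the
chosen block. A deviation of any other player either stops in some block, which
is covered by (T1), or goes around the whole ring, which is covered by (T2).

Suppose first that every game $\Gamma_X(0)$ has a NE that passes. These plans
satisfy $m\le 0$ by \eqref{e-ne}. With any move at $v_0$ they give the payoff
$0$, and no deviation gives more. So we have a NE.

Otherwise, by (A1), there are pairs $(X,\pi)$ such that $\pi$ is a stopping NE
of $\Gamma_X(0)$. Among all such pairs choose one whose payoff vector $y$ has
the \emph{smallest} coordinate $y_1$. By \eqref{e-ne},
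\begin{equation}
\label{e-X}
m(\pi)\le y,\quad\text{and}\quad y_i\ge 0\ \text{ for } i\in N(\pi).
\end{equation}
Define $f\in\RR^I$ by $f_1=y_1$ and $f_i=\max(y_i,0)$ for $i\ne 1$. Call a
vector $t\ge f$ \emph{feasible} if every block $W\ne X$ of $R$ has a plan
$\pi_W$, passing or stopping, with $m(\pi_W)\le t$. There are finitely many
plans, so there is a lexicographically smallest feasible vector $t$. Fix the
corresponding plans $\pi_W$ and put $\pi_X=\pi$. Since $m(\pi)\le y\le f$, we
have
\begin{equation}
\label{e-t}
m(\pi_W)\le t\quad\text{for all blocks $W$ of $R$.}
\end{equation}

If $t=f$, let $v_0$ move to $X$. By \eqref{e-X}, $t_i=y_i$ for all
$i\in N(\pi)\cup\{1\}$. So (T1) follows from \eqref{e-t}, (T2) follows from
\eqref{e-X}, and we have a NE.

Now let $t\ne f$, and let $j$ be the first index with $t_j>f_j$. Obtain $z$ from
$t$ by decreasing $t_j$ so slightly that $z\ge f$ and no payoff of player $j$ in
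$\Gamma$ lies in $[z_j,t_j)$. The vector $z$ is not feasible, so some block
$Y\ne X$ has no plan with $m\le z$. If $j=1$, we choose $Y$ so that, moreover,
all its plans have $m_1\ge t_1$. Such a block exists, since otherwise some
feasible vector would have a first coordinate smaller than $t_1$.

Let $\pi'$ be a NE of $\Gamma_Y(z)$. It cannot pass, as then \eqref{e-ne} would
give $m(\pi')\le z$. Hence it stops with a payoff $y'\ge m(\pi')$. By
\eqref{e-ne} and the choice of $z$,
\begin{equation}
\label{e-Y}
y'_i\ge t_i\quad\text{for all } i\in N(\pi').
\end{equation}
We claim that also $y'_1\ge t_1$. If $j=1$, then $y'_1\ge m_1(\pi')\ge t_1$. Let
$j\ne 1$, so that $t_1=y_1$, and suppose that $y'_1<y_1$. Then \eqref{e-Y} shows
that $1\notin N(\pi')$, and so $y'_i\ge f_i\ge 0$ for all $i\in N(\pi')$. Thus
$\pi'$ is a stopping NE of $\Gamma_Y(0)$, contrary to the minimality of $y_1$.

Replace $\pi_Y$ by $\pi'$ and let $v_0$ move to $Y$. Condition (T1), for $\pi'$
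and $y'$, follows from \eqref{e-t}, \eqref{e-Y}, and the claim. A player $i$ in
(T2) belongs to both $N(\pi)$ and $N(\pi')$, whence
$y'_i\ge t_i\ge y_i\ge 0$. So we have a NE.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-board}]
It remains to finish the induction for (iv) $\Rightarrow$ (i). By (A2), a
dicycle of $Q$ is reachable from every block. By Lemma~\ref{l-structure}, $Q$ is
therefore a disjoint union of rings. For each ring fix a NE given by
Lemma~\ref{l-ring}. Let the owner of $v_0$ choose the best for him among these
equilibria and his terminal moves. By entering any ring he gets at most his
payoff in its equilibrium, so he cannot improve. The other players cannot change
the move at $v_0$, and they cannot improve within the ring it enters, if any.
\end{proof}

\section{Games without repetitive forks}
\label{s-rep}

In this section $\Gamma$ has no repetitive fork. The next lemma shows that a
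player who has already deviated has no influence on the way the play passes
through a later block of a strong component.

\begin{lemma}
\label{l-once}
Let $Y\ne Y'$ be blocks in the same strong component of $Q$. Let $L$ be a path
from $v_0$ whose last position lies in $Y$ and has a move to $Y'$. Then no
player controls both a position of $L$ in $Y$ and a position of $L$ outside $Y$.
\end{lemma}

\begin{proof}
Append this move to $L$, and continue along a lift of a path of $Q$ from $Y'$ to
$Y$ until a head belonging to $L$ is reached for the first time. By (B2), the
continuation does not meet $L$ earlier. We obtain a path from $v_0$ followed by
a dicycle $C$. This dicycle meets $Y'$ and contains all positions of $L$ in $Y$.
Any other position of $L$ lies on $C$, or is $v_0$, or is an inner position of
the path leading to $C$. By Lemma~\ref{l-menger}, it lies on the dicycle or on
an arm of a fork with dicycle $C$. If its owner controlled a position of $L$ in
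$Y$, this fork would be repetitive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-rep}]
Let $K$ be a strong component of $Q$ that no arc leaves. By (A2), it has at
least two blocks. Shifting the payoffs, we may assume that $u_K=0$.

\smallskip
\emph{Step 1: a plan $\pi_X$ and a value $y(X)$ for each $X\in K$.}
Call an arc $X\to Y$ of $K$ \emph{free} if $X$ has a plan that passes to $Y$ and
has $m\le 0$. Let $K_0$ be the set of blocks in which an infinite walk along
free arcs begins, and let $K_1=K\setminus K_0$. For $X\in K_0$ put $y(X)=0$ and
choose a plan $\pi_X$ with $m(\pi_X)\le 0$ that passes to a block of $K_0$.

The free arcs that start in $K_1$ end in $K_1$ and form no dicycle. Extend them
to an inclusion-maximal acyclic set $H$ of arcs between blocks of $K_1$. Treat
the blocks $X\in K_1$ in a reverse topological order of $H$. Put
$$
z_X(Y)=\begin{cases} y(Y) & \text{if $X\to Y$ is an arc of $H$,}\\
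0 & \text{if $X\to Y$ is any other arc,}\end{cases}
$$
and, using (A1), let $\pi_X$ be a NE of $\Gamma_X(z_X)$ and $y(X)$ its payoff.
If $\pi_X$ passed along an arc outside $H$, then \eqref{e-ne} would give
$m(\pi_X)\le 0$, so this arc would be free and would belong to $H$. Hence
$\pi_X$ stops or passes along an arc of $H$. Consequently, for every $X\in K$,
following the plans from the head of $X$ gives the payoff $y(X)$.

\smallskip
\emph{Step 2: the situation.}
Replace each block $X\in K$ by a terminal with payoff $y(X)$. By induction, the
resulting game $\Gamma'$ has a NE $s'$; let $y^*$ be its payoff. Extend $s'$ to
a situation $s$ of $\Gamma$ by the plans $\pi_X$, with the following changes.
\begin{itemize}
\item[(a)] If the play of $s'$ does not reach $K$, change nothing.
\item[(b)] If it reaches a block of $K_0$, replace the plans of all blocks of
$K_1$ by arbitrary passing plans.
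\item[(c)] If it reaches a block of $K_1$, let $P$ be the path of $H$ along
which the plans lead from this block. Let $U$ be the set of blocks from which
$P$ is reachable in $H$, including those of $P$. In each block of $U$ that is
not on $P$, use a plan passing along an arc of $H$ to a block of $U$.
\end{itemize}
In all cases the payoff of $s$ is $y^*$. For $W\in K$, let $\hat y(W)$ be the
payoff obtained by following $s$ from the head of $W$. Then
\begin{equation}
\label{e-hat}
\hat y(W)\in\{y(W),\,y^*\}.
\end{equation}
This is clear in case (a). In case (b) all plans in $K$ pass, so
$\hat y(W)=0=y^*$. In case (c), as $H$ is acyclic, the plans lead from every
$W\in U$ to $P$, so $\hat y(W)=y^*$. From $W\notin U$ they never lead to $U$, so
$\hat y(W)=y(W)$.

\smallskip
\emph{Step 3: deviations.}
Let player $i$ deviate from $s$, and let $v\in V_i$ be the first position of the
play in which he changes the move. Suppose that after $v$ the new play enters a
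block $Y\in K$ that it has not visited before. If the plan of $s$ in $Y$ passes,
then by Lemma~\ref{l-once} its route through $Y$ has no position of $i$, so the
new play follows this route. If the plan stops, then the new play also stops in
$Y$: to pass on, $i$ would have to change a move on the route taken through $Y$,
contrary to Lemma~\ref{l-once}. In this case the plan is $\pi_Y$, and $i$ gets
at most $m_i(\pi_Y)\le y_i(Y)$. We conclude:
\begin{itemize}
\item[$(*)$] If after $v$ the new play moves into a block $W\in K$ from outside,
then $i$ gets at most $\hat y_i(W)$. The only possible exception occurs when the
sequence of blocks prescribed by $s$, starting with $W$, contains a block
visited before this move. In that case $i$ gets $0$.
\end{itemize}

Let $v$ be outside the blocks of $K$. If the new play avoids $K$, it results
from a deviation in $\Gamma'$ and is not profitable. If it first enters $K$ in
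$W$, then $y_i(W)\le y^*_i$, because $s'$ is a NE. The exception in $(*)$ cannot
occur, so $i$ gets at most $y^*_i$ by \eqref{e-hat}.

Now let $v$ lie in a block $X\in K$. In case (b) we have $X\in K_0$. The new
play either stops in $X$, giving $i$ at most $m_i(\pi_X)\le 0$, or leaves $X$
and gives him at most $0$ by $(*)$. As $y^*=0$, he does not profit.

In case (c) we have $X\in P$ and $y(X)=y^*$. If the new play stops in $X$, then
$i$ gets at most $y^*_i$ by \eqref{e-ne}. Otherwise it passes from $X$ to a
block $W$ accessible to $i$, and there are two possibilities.
\begin{itemize}
\item The arc $X\to W$ is in $H$. Then $y_i(W)\le y^*_i$ by \eqref{e-ne}. From
$W$ the plans of $s$ use only arcs of $H$, so they cannot lead to $X$ or to an
earlier block of $P$. By $(*)$ and \eqref{e-hat}, $i$ gets at most $y^*_i$.
\item The arc $X\to W$ is not in $H$. Then $0\le y^*_i$ by \eqref{e-ne}. If
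$W\in K_0$, then $\hat y(W)=0$. If $W\in K_1$, then by the maximality of $H$
there is a path from $W$ to $X$ in $H$, so $W\in U$ and $\hat y(W)=y^*$. By
$(*)$, $i$ gets at most $\max(0,y^*_i)=y^*_i$.
\end{itemize}
Thus $s$ is a NE.
\end{proof}

\section{Recognizing Nash-solvable game forms}
\label{s-hard}

\begin{proof}[Proof of Theorem~\ref{t-hard}]
The equilibria depend only on how the players rank the outcomes. Given the
rankings and a situation, the NE property is checked in polynomial time: for
each player, fix the moves of the others and determine which terminals are
reachable and whether a dicycle is reachable. So the problem is in $\Pi_2^p$.

For hardness, take a CNF $\varphi$ whose variables are divided into universal
and existential ones. It is $\Pi_2^p$-complete to decide whether every
assignment of the universal variables extends to a satisfying assignment
\cite{Sto76,Wra76}. We may assume that there is an existential variable and that
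no clause is empty.

We build a form that contains the form of the game $F$ from
Figure~\ref{f-fork}. In addition, player 1 controls $v_0$ and $d_1$, and player
2 controls $r$ and $d_2$. Player 3 gets a separate position for each variable,
each literal, and each clause. The new terminals are $b$, $b'$, and $b_\ell$ for
each universal literal $\ell$. The new moves are as follows.
\begin{center}
\begin{tabular}{l|l}
position & successors\\ \hline
$v_0$ & $r$ and all variables\\
$r$ & $b$ and all clauses\\
universal variable & its two literals\\
existential variable & its two literals and the initial position $v_1$ of $F$\\
clause & its literals and $v_1$\\
universal literal $\ell$ & $d_1$ and $b_\ell$\\
existential literal & $d_1$ and $d_2$\\
$d_1$, $d_2$ & $b$ and $b'$
\end{tabular}
\end{center}
The only dicycle is that of $F$.

\smallskip
\emph{Suppose that every assignment of the universal variables extends.} Take
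any payoffs. The universal variables, their literals, and $d_1$ form an acyclic
subgame of players 1 and 3. Solve it by backward induction. Let $\beta$ be the
solution and $\beta(x)$ its outcome from the variable $x$. Let $r$ and $d_2$
move to $b$. Moves that are not specified below are arbitrary.

Assume first that player 1 strictly prefers some $\beta(x)$ to $b$. Let $v_0$
move to a universal variable $x$ with $\beta(x)$ best for him, and use $\beta$.
Let every existential variable move to a literal and every existential literal
to $d_2$. Player 1 gets $b$ by moving to $r$ or to an existential variable, and
nothing better than $\beta(x')$ by moving to a universal variable $x'$. Player 3
is confined to the subgame, and player 2 has no position on the play. This is a
NE.

Otherwise, declare false the literal that $\beta$ selects at each universal
variable, and extend this assignment to a satisfying one. Let $v_0$ move to $r$,
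every variable to its false literal, and every clause to a true literal. Let the
true literals move to $d_1$, the false existential literals to $d_2$, and the
false universal literals as in $\beta$. Finally, let $d_1$ move to $b$. The play
is $v_0,r,b$, and player 3 has no position on it. Any deviation of player 2 at
$r$ leads through $d_1$ to $b$. Player 1 gets $b$ by moving to an existential
variable, and nothing better than $\beta(x)$ by moving to a universal variable
$x$. Again, this is a NE.

\smallskip
\emph{Suppose that some assignment of the universal variables does not extend.}
Let $T_0$ and $T_1$ be the sets of terminals $b_\ell$ with $\ell$ false and
true, respectively. Let $A_F=\{a_1,a_2,a_3,c\}$ be ordered as in
Figure~\ref{f-fork}, let $T_0$ and $T_1$ be ordered arbitrarily, and take
$$
o_1: A_F>b'>T_1>b>T_0;\qquad o_2,\,o_3: A_F>T_0>T_1>b'>b.
$$
Assume that there is a NE. Its play does not enter $F$, since $F$ is NE-free.
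Hence it visits no clause and no existential variable, as player 3 would improve
there by moving to $v_1$. If it visited a universal variable, it would end in
$T_0$, which player 3 can enforce. Player 1 would then improve by moving to an
existential variable, from which $T_0$ is unreachable. So the play is $v_0,r,b$.

Player 1 must be unable to reach $F$, $T_1$, or $d_1$. Therefore each universal
variable moves to its false literal, and this literal moves to $T_0$. Also, each
existential variable moves to a literal that moves to $d_2$; declare this
literal false. By our assumption, some clause now has only false literals. By
moving to it, player 2 reaches $F$, or $T_0$, or $d_2$, where he chooses $b'$.
In every case he improves, which is a contradiction. Hence the form is not
Nash-solvable.
\end{proof}

\section{Open ends}
\label{s-open}

By Theorems~\ref{t-board} and~\ref{t-rep}, every NE-free game has a long fork
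and a repetitive fork. In the examples of \cite{GO14} and \cite{BGMOV18} one
fork has both properties. We do not know whether this is always so.

\smallskip

Both existence proofs are constructive, but they may solve several local games
in the same block. When the blocks are deeply nested, this gives no polynomial
bound. Can a NE be found in polynomial time on a board without long forks?

\smallskip

The game $F$ violates condition (C) of \cite{GO14}, under which every player
ranks $c$ below all terminals. Our existence results apply with or without (C).
However, we do not characterize the boards on which all games satisfying (C)
have a NE. Nor do we characterize the boards that guarantee a NE when moves may
not be deleted. The latter class contains both the symmetric boards and the
boards without long forks.

\section{Related results on Nash-solvability}
\label{s-related}

\subsection{Conditions on the digraph}

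On an acyclic digraph, backward induction \cite{Kuh53,Gal53} yields a situation
that is a NE for all initial positions at once. Such a subgame perfect NE may
fail to exist as soon as there is a dicycle of length two
\cite{AGH10,BEGM12}; the dicycle of $F$ is an example. So the equilibria in
Theorems~\ref{t-board} and~\ref{t-rep} cannot in general be made subgame
perfect. Another sufficient condition, symmetry of the digraph, was found by
Boros, Franciosa, Gurvich, and Vyalyi \cite{BFGV24}. It is not inherited by
subgraphs.

Forks are well known in the theory of control flow graphs. Hecht and Ullman
\cite{HU72} proved that a flow graph is reducible if and only if it has no fork.
For reducible boards a NE is easy to obtain. A move to a dominating position
always closes a dicycle, so it can be treated as terminal, and the remaining
moves form an acyclic digraph. Theorem~\ref{t-board} shows that nested rings are
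the only irreducible structures that preserve hereditary Nash-solvability. It
also implies that a board is reducible exactly when all its subdivisions are
hereditarily Nash-solvable. The decomposition into blocks by dominators is a
standard tool of that theory; see, for example, \cite{Tar81}.

\subsection{Conditions on the players}

For two players, Nash-solvability of a game form is equivalent to its
solvability for win-lose payoffs \cite{Gur75}; see also \cite{EF70}. This
implies that all two-person chess-like games \cite{BG03} and multistage games
\cite{Gur18} have a NE, on any digraph. Theorem~\ref{t-board} gives a reduction
of a similar kind for boards: solvability for any number of players follows from
solvability for three players and four outcomes.

Play-once games satisfying (C) were shown to have a NE in \cite{BG03}, and
condition (C) was removed in \cite{BGM25}. Two devices in Section~\ref{s-rep}
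come from the latter paper: backward induction on a maximal acyclic subgraph,
and the redirection of other positions towards the play. Here they are applied
to blocks, which are multi-player games, and to one strong component at a time.
Together with Lemma~\ref{l-once}, this permits players with many positions and
different payoffs for different components.

\end{document}
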